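\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\const}{\mathrm{const}}

\title{Online Non-Metric Data Placement With a Constant Number of Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study data placement when requests arrive online. A constant number $M$ of clients, whose
caches have total size $k$, may install and delete replicas at any time. Access costs are
arbitrary and need not come from a metric. For objects of unit length, with installation costs
within a constant factor of one another, we give a randomized $O(\log k)$-competitive algorithm
and a deterministic $O(k)$-competitive algorithm. Neither exceeds any capacity, and both ratios
have the optimal order in $k$. The previous bounds, for the special case of paging with a
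constant number of classes of slots, were $O(k\log k)$ and $O(k^2)$. For arbitrary lengths between
$1$ and $l_{\max}$, with installation costs proportional to length up to a constant factor, we
obtain ratio $O(\log k)$ while exceeding each capacity by $O(M^{3/2})\,l_{\max}$. Without the
condition on installation costs, or with arbitrary lengths and exact capacities, the ratio is
$\Omega(k)$ already for two caches.
\end{abstract}

\section{Introduction}
Machines that pool their storage must decide which of them keep a replica of each data object.
A nearby replica is cheap to access, but it takes space that another object could use. The
\emph{data placement} problem~\cite{BRS} asks for the placement of replicas that minimizes access
and installation costs subject to the capacity of every cache. Most algorithms for it assume that
access costs form a metric. Angel, Bampis, Pollatos and Zissimopoulos~\cite{ABPZ} showed that this
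is unnecessary when the number of clients is constant. A dynamic program then finds an optimal
placement for arbitrary costs, with a small violation of the capacities if the objects have
different lengths.

Their paper separates \emph{replication}, where the demands are known and the placement is chosen
once, from \emph{caching}, where the contents change as requests arrive, and it solves the first.
Here we treat the second. The difficulty is that an algorithm has to learn both which objects to
keep and which set of caches should hold each of them. When the caches are full, repairing one
wrong guess can force other objects to move. We show that, for a constant number of clients and
comparable installation costs, this makes the problem only a constant factor harder than paging
with a single cache.

\vspace{8pt}
\noindent\textbf{Our contributions.}
Let $M$ be the number of clients and $k$ the total capacity, in units in which every object has
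length at least $1$. Suppose that installation costs per unit of length differ by a factor of at
most $\rho$. For unit lengths we give a randomized algorithm with competitive ratio
$\rho(2M)^{O(M)}\log k$ and a deterministic one with ratio $\rho(2M)^{O(M)}k$. They use exactly the
caches of the offline optimum. Their ratios depend neither on the access costs nor on the number
of objects. For arbitrary lengths we obtain the same randomized bound with a blow-up of
$O(M^{3/2})\,l_{\max}$ on each cache, where $l_{\max}$ is the largest length. Lower bounds show
that a ratio $o(k)$ needs some restriction on $\rho$ and, for arbitrary lengths, some blow-up.
Table~\ref{tab} gives an overview.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l||c||c|}
\hline
 & \textbf{Earlier bounds}$^*$ & \textbf{This paper}\\
\hline
unit lengths, randomized & $O(k\log k)$ \cite{Hwang} & $\Theta(\log k)$\\
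\hline
unit lengths, deterministic & $O(k^2)$ \cite{CHL} & $\Theta(k)$\\
\hline
any lengths, blow-up $O(l_{\max})$, randomized & -- & $O(\log k)$\\
\hline
any lengths, no blow-up & -- & $\Omega(k)$\\
\hline
unit lengths, unbounded $\rho$ & -- & $\Omega(k)$\\
\hline
\end{tabular}
\vspace{4pt}
\caption{\label{tab}Competitive ratios for non-metric costs and fixed $M\ge2$, with $\rho$ fixed
except in the last row ($^*$for access costs in $\{0,\infty\}$ and $\rho=1$).}
\end{table}

The main step is an online rounding that respects all capacities exactly and loses only a
constant factor. It rests on a sampling lemma (Lemma~\ref{lem:sample}). Take any distribution on
feasible placements, and keep each option of each object independently, with a constant multiple
of its marginal probability. Then, with probability at least $1/2$, a feasible placement can be
assembled from the options that were kept, however many objects there are.

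\vspace{8pt}
\noindent\textbf{Related work.}
Offline metric data placement has constant-factor approximations for any number of
clients~\cite{BRS,Ete26}. The non-metric problem is studied in~\cite{ABPZ,Ete22}. Online, the
optimal ratio for a single cache is $k$ for deterministic algorithms~\cite{ST} and
$\Theta(\log k)$ for randomized ones~\cite{Fiat}. Caching in a metric network is known as
distributed paging. It has been studied on uniform networks~\cite{BFR} and, with enlarged caches,
on general and hierarchical networks~\cite{ABF,LPTV}. There the price of a new replica depends on
the distance it travels, whereas we keep the installation costs of~\cite{ABPZ}.

The closest work is that of Chrobak et al.~\cite{CHL} on paging with heterogeneous slots. A
request names a page and a set of slots from a family $\mathcal S$, and the page must be brought
to one of those slots. They prove a deterministic ratio of at most $k^2|\mathcal S|$. For
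\emph{laminar} families of height $h$ they obtain $O(hk)$ deterministically and $O(h^2\log k)$
with randomization. For unrestricted families they prove a randomized lower bound $\Omega(k)$, and
Hwang~\cite{Hwang} gives the upper bound $(k+1)\ln(2k)$. Polylogarithmic ratios are also known
when each page has one fixed set of permitted slots~\cite{MS,BCN}. We know of no earlier ratio
$o(k)$ for general families of bounded size.

Several of our tools are borrowed. The use of the Steinitz lemma follows Eisenbrand and
Weismantel~\cite{EW} and Eisenbrand, Hunkenschr\"oder and Klein~\cite{EHK}. The weight updates are
those of online set cover~\cite{AAABN}. Gupta, Talwar and Wieder~\cite{GTW} maintain a matroid
base online by rounding a fractional covering solution with fixed random thresholds. We follow
that plan, but must avoid the logarithmic factor lost in their rounding. For non-uniform lengths
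we use the scaling of~\cite{ABPZ}, and we rebalance a distribution by swaps, as in~\cite{BBN}.

Section~2 defines the problem and proves the two linear lower bounds. Section~3 contains the
algorithms, and Section~4 applies them to paging with heterogeneous slots.

\section{Problem definition}
There are $M$ clients, and client $j$ has a cache of capacity $C_j$. There are $N$ objects, and
object $o$ has length $l_o\ge1$. We put $k=\max\{2,\lceil\sum_jC_j\rceil\}$. As in~\cite{ABPZ}, a
\emph{configuration} is a set $c$ of clients, and $\delta_c\in\{0,1\}^M$ is its incidence vector.
Each object has a family $\mathcal C_o$ of admissible configurations. Admitting the empty
configuration models a distant server that holds the object.

A \emph{placement} $X$ chooses a configuration $X_o\in\mathcal C_o$ for every object. We also
regard it as a subset of the set $E=\{(o,c):c\in\mathcal C_o\}$ of \emph{pairs}. The
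\emph{profile} of the pair $(o,c)$ is the vector $l_o\delta_c$, and $\load(X)$ is the sum of the
profiles of the pairs in $X$. The placement is \emph{feasible} if $\load_j(X)\le C_j$ for all $j$.
It has \emph{blow-up} $B$ if $\load_j(X)\le C_j+B$ for all $j$. We discard all pairs that belong to
no feasible placement.

A feasible initial placement $X^0$ is given. A \emph{request} consists of an object $o$ and a
function $g:\mathcal C_o\to[0,\infty]$ with at least one finite value. On seeing it, the algorithm
moves to a feasible placement $X$ and pays the access cost $g(X_o)$. For example, a request of
client $j$ under an arbitrary distance matrix has $g(c)=l_o\min_{i\in c}d_{ij}$ for
$c\neq\emptyset$. Deleting a replica is free. Installing $o$ in cache $j$ costs $f_j^o>0$ each time
it is done. After scaling all costs by a common factor,
\[
l_o\le f_j^o\le\rho\,l_o\qquad\text{for all $o$ and $j$},
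\]
and we call $\rho$ the \emph{spread}.

Let $OPT$ be the least offline cost of a request sequence. An algorithm is
$\kappa$-\emph{competitive} if its expected cost is at most $\kappa\cdot OPT+\const$ on every
sequence fixed in advance. Throughout, $\const$ denotes a term that may depend on the instance but
not on the sequence. When we allow the algorithm a blow-up, $OPT$ still uses feasible placements.

The next proposition explains the assumptions of our theorems. Part~(a) hides an exponentially
large set of states in the caches, as does the randomized lower bound of~\cite{CHL}.

\begin{proposition}\label{prop}
For each of the following kinds, there are instances with $M=2$ and arbitrarily large $k$ on which
every randomized algorithm without blow-up has ratio $\Omega(k)$:
(a)~unit lengths and unrestricted spread; (b)~lengths in $[1,2]$ and spread $1$.
\end{proposition}
\begin{proof}
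Let $n$ be large and $R=2^{\lceil n/2\rceil}$. Let $H_2$ be the binary entropy function, and note
that $H_2(1/20)<0.29$. Choose integers $w_1,\dots,w_n\in[R,2R]$ one at a time, so that no signed sum
of between $1$ and $n/20$ of them is zero. This is possible because each choice has to avoid at
most $2^{(H_2(1/20)+1/20)n}<R$ values. Some number $\sigma$ equals $\sum_iz_iw_i$ for at least
$2^n/(2nR+1)\ge2^{n/3}$ words $z\in\{0,1\}^n$. Let $\mathcal Z$ be the set of these words. Any two
of them differ in more than $n/20$ positions.

All configurations are admissible. Every request demands, through costs $0$ and $\infty$, that an
object be in at least one cache of a given set. The input consists of independent phases. In a
phase we draw $z$ uniformly from $\mathcal Z$ and run stages $i=0,\dots,n$. Let $\mathcal Z_i$ be
the set of words of $\mathcal Z$ that agree with $z$ in the first $i$ positions. Stage $i$ repeats
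$n$ times a block of requests that depends only on $z_1,\dots,z_i$. For a suitable number $W$, and
a suitable meaning of \emph{holding} a word, we arrange three properties.
\begin{enumerate}
\item[(i)] A block costs at least $W$, unless a word of $\mathcal Z_i$ is held at its start.
\item[(ii)] Passing from one word to another costs at least $nW/20$.
\item[(iii)] The offline cost of a phase is at most $2nW$.
\end{enumerate}

For (b), object $i$ has length $w_i/R$ and $W=1$. Cache $1$ has capacity $\sigma/R$, and the two
capacities add up to the total length. Holding $z$ means storing the objects with $z_i=1$ in
cache~$1$ and the others in cache~$2$. A block of stage $i$ requests each of the first $i$ objects
in the cache given by $z$, and each other object in either cache. If nothing is installed during a
block, its starting placement satisfies all these requests. It then fills both caches exactly, so
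it holds a word of $\mathcal Z_i$. This gives (i), and (ii) and (iii) are immediate.

For (a), the objects are $(i,0)$ and $(i,1)$ for $1\le i\le n$. Cache $1$ has capacity $n$ and
installation cost $W=2n^24^n$. Cache $2$ has capacity $n-1$ and installation cost $1$. We identify
$z$ with the set $\{(i,z_i)\}_i$, and holding $z$ means storing this set in cache~$1$. A block runs
through all sets $A\notin\mathcal Z_i$ of $n$ objects. For each it makes $W$ passes over the $n$
objects outside $A$, requesting them in either cache. If cache $1$ does not start the block with a
word of $\mathcal Z_i$, its content lies inside some such $A$. (A set of fewer than $n$ objects has
two completions that differ in one object, and they are not both words.) Then either something is
installed in cache~$1$, or each of the $W$ passes for $A$ forces an installation in cache~$2$. This
gives (i), and (ii) is clear. An offline algorithm that holds $z$ needs at most $n-1$ objects in
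cache~$2$ for each $A$. It pays at most $nW+(n+1)n^24^n\le2nW$, which is (iii).

Now fix a deterministic algorithm and the earlier phases. Predict $z_i$ from the last word of
$\mathcal Z_{i-1}$ held in stage $i-1$, counting its starting placement, or arbitrarily if there is
none. By (i) and (ii), a wrong prediction implies a cost of at least $nW/20$ in stages $i-1$ and
$i$ together. The prediction depends only on $z_1,\dots,z_{i-1}$. If it fails with probability
$\epsilon_i$, the chain rule for entropy and concavity give
$n/3\le\sum_iH_2(\epsilon_i)\le nH_2(\frac1n\sum_i\epsilon_i)$. Hence $\sum_i\epsilon_i\ge n/20$,
and a phase costs $\Omega(n^2W)$ in expectation. Since $k=\Theta(n)$, property (iii) and Yao's
principle finish the proof.\qed
\end{proof}

\section{Constant number of clients}
We begin with two tools. The first repairs a placement by changing few objects. It applies when
all lengths are integers not exceeding some $L$. In that case we round the capacities down to
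integers and put
\[
G=(2ML+1)^M,\qquad\gamma=MLG+2,\qquad q=L2^M.
\]
There are at most $q$ profiles, and the pairs of one object have distinct profiles. The
\emph{overload} of a placement $X$ is $\sum_j\max\{0,\load_j(X)-C_j\}$.

\begin{lemma}\label{lem:exchange}
Let the lengths be integers at most $L$. If $X$ has overload $h$ and $Y$ is feasible, there is a
set $J$ of at most $Gh$ objects such that the placement equal to $Y$ on $J$ and to $X$ elsewhere is
feasible.
\end{lemma}
\begin{proof}
The Steinitz lemma~\cite{GS} states that vectors in $[-L,L]^M$ with sum zero can be ordered so that
all partial sums lie in $[-ML,ML]^M$. If there are more than $G$ vectors and they are integral, two
partial sums coincide, and the collection splits into two smaller ones with sum zero. So every such
integral collection can be partitioned into zero-sum parts of size at most $G$.

Let $D=\load(Y)-\load(X)$. Partition in this way the collection that contains
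$l_o(\delta_{Y_o}-\delta_{X_o})$ for each object $o$ and, for each $j$, $|D_j|$ copies of the $j$-th
unit vector multiplied by $-\mathrm{sign}(D_j)$. If $X$ exceeds $C_j$ by $h_j>0$, then
$D_j\le-h_j$, and we mark $h_j$ of these copies. Let $J$ consist of the objects in the parts that
contain a marked vector. There are at most $h$ such parts. They have sum zero, so switching $J$ to
$Y$ changes the load of cache $j$ by an amount between $0$ and $D_j$. It also lowers the load of an
overloaded cache $j$ by at least $h_j$. Thus all capacities are respected.\qed
\end{proof}

Suppose that $X$ and $Y$ are both feasible. Switching one object $o$ to $Y_o$ creates overload at
most $ML$. By the lemma there is a set $J\ni o$ of at most $\gamma-1$ objects whose switch to $Y$
leaves $X$ feasible. We call this an \emph{exchange at $o$ towards $Y$}.

The second tool removes the access costs. In the \emph{alarm game} a player holds a feasible
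placement, initially $X^0$, and pairs are announced one by one. We call an announcement an
\emph{alarm}. If the announced pair $(o,c)$ is in the current placement, the player is \emph{hit}
and pays $l_o$. At any other moment the player may move from $X$ to $X'$, paying
$\dist(X,X')=\sum_{o:X_o\ne X'_o}l_o$. Competitiveness and blow-up are defined as before.

\begin{lemma}\label{lem:game}
Let $\kappa\ge1$. For integer lengths at most $L$, a $\kappa$-competitive player yields an
$O(\rho ML\gamma\kappa)$-competitive algorithm without blow-up. For arbitrary lengths, a
$\kappa$-competitive player with blow-up $B$ yields an $O(\rho M\kappa)$-competitive algorithm with
blow-up $B+l_{\max}$. Both reductions are deterministic.
\end{lemma}
\begin{proof}
For a request $(o,g)$ let $g_{\min}=\min_cg(c)$ and $\bar g(c)=\min\{l_o,g(c)-g_{\min}\}$. Every
pair has an account, initially zero. After the request has been served, we add $\bar g(c)$ to the
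account of $(o,c)$ for each $c$. Each account that reaches $l_o$ is emptied, and its pair is
announced. The alarms thus depend only on the requests. They cut the history of a pair $(o,c)$ into
\emph{periods}. A period collects less than $2l_o$, and at least $l_o$ if it ends with an alarm.

Let an offline player follow an optimal solution. Each change of an object installs or deletes a
replica, and the total length deleted exceeds the total length installed by at most $k$. So this
player pays at most $2\,OPT+k$ for moves. If it is hit on $(o,c)$, then either it moved into this
pair during the period, or the solution held the pair throughout and paid at least $l_o$ for
access. Hence the optimum of the game is $O(OPT)+\const$.

Our algorithm follows the placement $X$ of the online player, at a cost of at most $\rho M$ times
the cost of the player's moves. If $g(X_o)\le g_{\min}+l_o$, it serves the request in $X$ and pays
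$g_{\min}+\bar g(X_o)$. Otherwise $\bar g(X_o)=l_o$, and it moves $o$ to a cheapest configuration,
pays $g_{\min}$, and returns to $X$. In the first setting this detour is an exchange towards a
feasible placement that contains the cheapest pair, and it costs at most $2\rho ML\gamma$. In the
second setting only $o$ is moved. This costs at most $2\rho Ml_o$ and adds at most $l_{\max}$ to the
blow-up. Moves made between two services can be merged into one at no extra cost.

The sum of the values $g_{\min}$ is at most $OPT$, so it remains to bound the sum of the values
$\bar g(X_o)$. Consider a period of a pair $(o,c)$ that contributes to this sum. After the first
contribution, the player leaves the pair within the period, or is hit at its end, or keeps the pair
until the input ends. In the first two cases the player pays $l_o$, and the third occurs at most
once per object. So the sum is at most twice the player's cost plus $2\sum_ol_o$.\qed
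\end{proof}

\subsection{Uniform length objects}\label{sec:uniform}
The arguments work for integer lengths at most $L$, and we give them in that form. Uniform lengths
are the case $L=1$. In this subsection we charge $1$ for each hit and for each change of an object,
which affects the ratio of a player by a factor of at most $L$. Let $OPT'$ be the optimum of the
game under this charge.

Call $y\in\mathbb R_{\ge0}^E$ a \emph{cover} if there is a random feasible placement $Y$ with
$\Pr[e\in Y]\le y_e$ for every pair $e$. We first maintain a cover that puts little weight on the
announced pairs, and then we round it.

If $x\ge0$ is not a cover, there is a vector $a\in[0,1]^E$ such that
\begin{equation}\label{eq:sep}
a\cdot x<1,\qquad a_e=0\ \text{ if }x_e\ge1,\qquad
\sum_{e\in Y}a_e\ge1\ \text{ for all feasible }Y.
\end{equation}
To see this, keep only the coordinates with $x_e<1$. In these coordinates the convex hull of the
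feasible placements is disjoint from $\{z:z\le x\}$. A separating hyperplane gives $a\ge0$ with
$a\cdot x<\min_Y\sum_{e\in Y}a_e$. Scale the minimum to $1$ and truncate the entries of $a$ at $1$.

Let $\eta=1/(8kq)$. We start with $x_e=1$ for $e\in X^0$ and $x_e=\eta$ otherwise, and update $x$ by
Algorithm~\ref{alg}. Initially and after each update we put $y_e=4(x_e-\eta)$ for all $e$. Only the
coordinate of the announced pair can decrease in an update.

\begin{algorithm}[t]
$x_e\gets\eta$\;
\While{$x$ is not a cover}{
choose $a$ satisfying (\ref{eq:sep}) by a fixed rule\;
\ForEach{$e'\in E$}{$x_{e'}\gets(1+a_{e'})\,x_{e'}$, rounded up to a multiple of $\eta/|E|$\;}
}
\caption{Update after an alarm on the pair $e$}
\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:weights}
Let $\Lambda=\log_2(16kq)$. Each update ends after at most $N\Lambda$ iterations, and $y$ is always
a cover. If $e_s$ is the $s$-th announced pair and $y^s$ is the vector just before it is announced,
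then $\sum_sy^s_{e_s}\le8\Lambda\,OPT'+\const$.
\end{lemma}
\begin{proof}
By (\ref{eq:sep}), all coordinates of $x$ stay in $[\eta,2]$. Let $X^*$ be the current placement of
an optimal offline player, and let $\Phi=\sum_{e\in X^*}\log_2(2/x_e)\in[0,N\Lambda]$. A hit or a
change of that player raises $\Phi$ by at most $\Lambda$. Since $\log_2(1+a)\ge a$ on $[0,1]$, each
iteration lowers $\Phi$ by at least $1$. So there are at most $N\Lambda$ iterations in one update
and at most $\Lambda(OPT'+N)$ in all. An iteration raises $\sum_ex_e$ by at most
$a\cdot x+\eta\le2$, and alarm $s$ lowers it by $y^s_{e_s}/4$. This proves the inequality.

Let the random placement $Y$ witness that $x$ is a cover. Let $F$ be the set of objects for which
$\emptyset$ is not admissible or $x_{(o,\emptyset)}<1/2$. Each of them has a replica in $Y$ with
probability more than $1/2$, and $Y$ stores at most $k$ objects. Hence $|F|\le2k$. The probability
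that $Y$ contains a pair $e$ of an object of $F$ with $x_e\le2\eta$ is therefore at most
$2kq\cdot2\eta=1/2$. Condition on this not happening, and then give every object outside $F$ the
empty configuration. The result is feasible. A pair $e$ of an object of $F$ now occurs only if
$x_e>2\eta$, and then with probability at most $2x_e\le y_e$. For $o\notin F$ we have
$y_{(o,\emptyset)}\ge1$. So $y$ is a cover.\qed
\end{proof}

Put $r=GML(2q+2)$ and $\lambda=16rq^4$. A \emph{sample} of a cover $y$ is a random set that
contains each pair $e$ independently with probability $\min\{1,\lambda y_e\}$. Note that $\lambda$
depends neither on $N$ nor on $k$.

\begin{lemma}\label{lem:sample}
With probability at least $1/2$, the union of two independent samples of a cover contains a
feasible placement.
\end{lemma}
\begin{proof}
Let the random placement $Y$ witness that $y$ is a cover, and let $p_e=\Pr[e\in Y]$. We find a
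placement of bounded overload in the first sample and repair it with the second.

\emph{First sample.} For a profile $v$, let $n_v$ be the sum of $p_e$ over the pairs with profile
$v$. Then $\sum_vn_vv=\E[\load(Y)]$ respects the capacities. Fix a set $Q$ of profiles. Let $u_o$ be
the sum of $p_e$ over the pairs of $o$ whose profile is outside $Q$. Let $I_o=1$ if none of these
pairs is sampled, and $I_o=0$ otherwise. If $u_o>0$, one of these pairs has $y_e\ge u_o/q$. As
$\lambda\ge2q$, we get $\Pr[I_o=0]\ge\min\{1,2u_o\}$, and so
\[
\E[\exp(I_o-1+u_o)]\le\exp(u_o)\bigl(1-(1-\exp(-1))\min\{1,2u_o\}\bigr)\le1.
\]
Indeed, the middle term is at most $\exp(u_o)(1-u_o)$ if $u_o\le1/2$, and it equals $\exp(u_o-1)$
otherwise. The $I_o$ are independent, and $\sum_o(1-u_o)=\sum_{v\in Q}n_v$. By Markov's inequality,
\begin{equation}\label{eq:hall}
\sum_oI_o\le\sum_{v\in Q}n_v+q+2
\end{equation}
fails with probability at most $\exp(-q-2)$. Hence it holds for all of the at most $2^q$ sets $Q$
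with probability at least $3/4$. Assume that it does.

Make $\lceil n_v\rceil$ copies of each profile $v$, and join each object to the copies of the
profiles of its sampled pairs. For a set $A$ of objects, apply (\ref{eq:hall}) to the set $Q$ of
all their sampled profiles. It shows that $A$ has at least $|A|-q-2$ neighbors. By the deficiency
form of Hall's theorem, all but at most $q+2$ objects can be matched. Give each matched object the
corresponding pair and each other object any sampled pair. One exists, because every object has a
pair with $y_e\ge1/q$. The resulting placement $X$ lies in the first sample and exceeds each
capacity by at most $qL+(q+2)L$. Its overload is thus at most $r/G$.

\emph{Second sample.} Fix $X$. Call a pair $e$ \emph{light} if $\lambda y_e<1$. All other pairs are
certain to be sampled. The \emph{type} of a light pair $(o,c)$ is the ordered pair of profiles
$(l_o\delta_{X_o},l_o\delta_c)$. Call a type \emph{rich} if the sum of $y_e$ over its light pairs is
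at least $1/q^2$. There are at most $q^2$ types, so the expected number of light pairs in $Y$ whose
type is not rich is less than $1$. Fix an outcome of $Y$ that has no such pair. By
Lemma~\ref{lem:exchange}, we can make $X$ feasible by switching a set $J$ of at most $r$ objects
to~$Y$.

The number of sampled light pairs of a rich type is a sum of independent indicators with mean
$\mu\ge16rq^2$. By Chebyshev's inequality it is below $\mu/2$ with probability at most
$4/\mu\le1/(4q^2)$. So with probability at least $3/4$, every rich type has at least $2r$ sampled
pairs. The pairs of one type belong to distinct objects.

In that event, go through the objects $o\in J$. If $(o,Y_o)$ is not light, switch $o$ to $Y_o$. If
it is light, leave $o$ unchanged. Choose instead a sampled pair $(o',c')$ of the same type whose
object is outside $J$ and has not been chosen before, and switch $o'$ to $c'$. Fewer than $2r$
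objects are excluded, so this is possible. Pairs of the same type cause the same change of load.
The final placement is therefore feasible, and it lies in the union of the two samples. The total
probability of failure is at most $1/2$.\qed
\end{proof}

The lemma can fail, and the player must be feasible at all times. So the player takes as many
samples as are needed, and abandons the extra ones as soon as it can.

\begin{lemma}\label{lem:round}
For integer lengths at most $L$, the alarm game has a randomized player without blow-up whose ratio
is $(2ML)^{O(M)}\log k$.
\end{lemma}
\begin{proof}
Let $b=2\lceil\log_2(4\gamma)\rceil$. Draw, once and for all, independent thresholds $U_{e,i}$
uniform in $[0,1)$, for $e\in E$ and $i\ge1$. For a cover $y$ and an integer $t\ge1$ let
\[
S_t(y)=\{e:\ U_{e,i}<2\lambda y_e\text{ for some }i\le tb\}.
\]
Let $T(y)$ be the least $t$ such that $S_t(y)$ contains a feasible placement. The set $S_t(y)$ is a
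union of $tb$ independent samples of the cover $2y$. By Lemma~\ref{lem:sample},
$\Pr[T(y)>t]\le(4\gamma)^{-t}$, and hence
\begin{equation}\label{eq:moment}
\E\bigl[T(y)\gamma^{T(y)}\bigr]\le\sum_{t\ge1}t\gamma^t(4\gamma)^{1-t}\le2\gamma.
\end{equation}
If $y_e\le1/2$, then $2y$ remains a cover when its coordinate $e$ is set to zero: condition the
witness on avoiding $e$. In that case define $T^e(y)$ like $T(y)$, but from the sets
$S_t(y)\setminus\{e\}$. It also satisfies (\ref{eq:moment}), it is at least $T(y)$, and it does not
depend on the thresholds of $e$.

\emph{The player.} It maintains the cover $y$ of Lemma~\ref{lem:weights}, which does not depend on
the thresholds. It also keeps a feasible placement $X$ and an integer stamp $\tau_o\ge1$ for each
object, such that
\begin{equation}\label{eq:inv}
\tau_o\le T(y)\qquad\text{and}\qquad(o,X_o)\in S_{\tau_o}(y).
\end{equation}
Initially all stamps are $1$, and (\ref{eq:inv}) holds because $y_e\ge1$ for $e\in X^0$. Suppose
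that an alarm on $e$ turns $y$ into $y'$, and write $T'=T(y')$. The player picks a feasible
$Y\subseteq S_{T'}(y')$. As long as some object $o$ violates (\ref{eq:inv}) for $y'$, it makes an
exchange at $o$ towards $Y$ and gives the stamp $T'$ to all objects in the set $J$ of the exchange.
These objects then satisfy (\ref{eq:inv}), so at most $N$ exchanges are made.

\emph{Its cost.} Let $\Psi=\sum_o\gamma^{\tau_o}$. An exchange at an object with $\tau_o>T'$ lowers
$\Psi$ by at least $\gamma^{T'+1}-(\gamma-1)\gamma^{T'}\ge1$. Any other exchange is made at an
object whose pair has just left $S_{\tau_o}$. That pair must be $e$, so this happens at most once
per alarm, and only if the player was hit and $y'_e<y_e$. Such an exchange raises $\Psi$ by at most
$\gamma^{T'+1}-1$. Each exchange changes fewer than $\gamma$ objects. The total cost is therefore at
most $\gamma^2N$ plus the sum, over all alarms, of
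\[
Z=\mathbf 1[e\in X]\,\bigl(1+\gamma^{T'+2}\,\mathbf 1[y'_e<y_e]\bigr),
\]
where $X$ is the placement before the alarm.

We claim that $\E[Z]\le16\lambda b\gamma^3y_e$. If $y_e>1/2$, then (\ref{eq:moment}) gives
$\E[Z]\le4\gamma^3$, which is enough. Suppose $y_e\le1/2$. Let $\bar T=\max\{T^e(y),T^e(y')\}$ if
$y'_e<y_e$, and $\bar T=T^e(y)$ otherwise. By (\ref{eq:inv}),
$Z\le2\gamma^{\bar T+2}\,\mathbf 1[e\in S_{\bar T}(y)]$. Since $\bar T$ is independent of the
thresholds of $e$, the probability of $e\in S_{\bar T}(y)$ given $\bar T$ is at most
$2\lambda b\bar Ty_e$. Also $\E[\bar T\gamma^{\bar T}]\le4\gamma$ by (\ref{eq:moment}), and the
claim follows.

By Lemma~\ref{lem:weights}, the expected cost is at most
$128\lambda b\gamma^3\Lambda\,OPT'+\const$. Each of $\lambda$, $b$, $\gamma$ and $q$ is
$(2ML)^{O(M)}$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Online non-metric data placement with integer lengths at most $L$ and spread $\rho$ has a
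randomized $\rho(2ML)^{O(M)}\log k$-competitive algorithm without blow-up. For fixed $M$ and $L$,
the expected number of arithmetic operations per request is polynomial in $N$.
\end{theorem}
\begin{proof}
The ratio follows from Lemmas~\ref{lem:game} and~\ref{lem:round}. For the running time we may
assume $C_j\le NL$. As in the dynamic program of~\cite{ABPZ}, feasible placements are the
source--sink paths of a layered graph with $O(N(NL+1)^M)$ nodes, whose arcs are labeled by pairs.
Shortest path computations in this graph find the pairs to discard, the placement $Y$, and an
exchange with the fewest changes. A vector $x$ is a cover exactly when some unit flow puts at most
$x_e$ in total on the arcs labeled $e$, for every $e$ with $x_e<1$. This is a linear program, and a
certificate of its infeasibility gives $a$. The coordinates of $x$ stay on a grid of polynomial
size, so each threshold is needed only to that precision. Thresholds are drawn when first used, and
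$T(y)$ has constant expectation. Finally, a request causes at most $q$ alarms, each with at most
$N\Lambda$ iterations and $N$ exchanges.\qed
\end{proof}

Exchanges also save a factor of $k$ in the deterministic phase algorithm of~\cite{CHL}.

\begin{theorem}\label{thm:det}
Online non-metric data placement with integer lengths at most $L$ and spread $\rho$ has a
deterministic $\rho(2ML)^{O(M)}k$-competitive algorithm without blow-up.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:game} it suffices to give a player. It works in phases and keeps its placement
disjoint from the set $A$ of pairs announced in the current phase. When an alarm leaves no feasible
placement disjoint from $A$, the phase ends and $A$ is emptied. So the offline player is hit or
moves in every complete phase.

Call $o$ \emph{forced} if $\emptyset$ is not admissible for it or $(o,\emptyset)\in A$. Until the
alarm that ends the phase, at most $k$ objects are forced. When hit before that alarm, the player
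picks a feasible $Y$ that is disjoint from $A$ and stores only forced objects. It then makes an
exchange towards $Y$ at the object that was hit. No pair is hit twice in a phase. Apart from the
last alarm, a pair that is hit either belongs to a forced object or is one of the at most $k$ pairs
with a non-empty configuration held at the start of the phase. So a phase has at most $kq+k+1$
hits, and each costs at most $\gamma$ together with its exchange.\qed
\end{proof}

For fixed $M$ and $\rho$ and unit lengths, both theorems have the optimal order in $k$. Indeed,
with a distant server, requests that demand their object in the largest cache form a paging problem
with at least $k/M$ slots. The lower bounds of~\cite{Fiat,ST} apply to it.

\subsection{Non-uniform length objects}
Now let the lengths be arbitrary. By Proposition~\ref{prop}(b), some blow-up is needed. We cut the
objects into equal pieces, play the game on the pieces, and then put the objects back together.

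A \emph{fractional placement} $p$ gives each object a probability distribution $p_o$ on
$\mathcal C_o$. Its load is $\sum_{o,c}l_op_o(c)\delta_c$. A fractional player pays $l_op_o(c)$ for
an alarm on $(o,c)$, and $\dist(p,p')=\frac12\sum_ol_o\|p_o-p'_o\|_1$ for a move.

\begin{lemma}\label{lem:pieces}
There is a deterministic fractional player with blow-up $1$ that is $(2M)^{O(M)}\log k$-competitive
against the optimum of the alarm game.
\end{lemma}
\begin{proof}
Replace $o$ by $n_o=\lfloor kl_o\rfloor\ge k$ unit pieces with the same admissible configurations,
and replace $C_j$ by $\lfloor kC_j\rfloor$. The new total capacity is at most $k^2$. Replace an
alarm on $(o,c)$ by a batch of alarms on configuration $c$, one for each piece of $o$. A feasible
placement of the objects induces a feasible placement of the pieces. So the optimum of the new game
is at most $k$ times the old one.

Apply Lemma~\ref{lem:round} with $L=1$. After each batch, let $p_o(c)$ be the expected fraction of
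the pieces of $o$ that are in configuration $c$. Since $l_o\le(1+1/k)n_o/k$, the load of cache $j$
is at most $(1+1/k)C_j\le C_j+1$. A piece of $o$ that is in $c$ before the batch for $(o,c)$ is hit
or moved during the batch. As $l_o/n_o\le2/k$, the fractional player pays for the alarm and the
following move at most $4/k$ times the expected cost of the batch.\qed
\end{proof}

\begin{lemma}\label{lem:balance}
A deterministic fractional player can be turned into a randomized player whose blow-up is larger by
at most $B=144M^{3/2}l_{\max}$ and whose expected cost is larger by a factor of at most
$(2M)^{O(M)}$.
\end{lemma}
\begin{proof}
Norms in this proof are Euclidean. Let $K=25M\cdot M!$ and $\phi(z)=\sqrt{\|z\|^2+B^2}$. The
function $\phi$ is $1$-Lipschitz, its gradient is $z/\phi(z)$, and its Hessian has norm at most
$1/B$.

We maintain a random placement whose marginals are the fractional placement, so alarms cost the
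same in expectation. Suppose that the fractional player moves from $p^-$ to $p$, and that our
current random placement is $X^-$. Write $D(X)=\load(X)-\load(p)$. Among the joint distributions of
$(X^-,X)$ in which $X^-$ has its given distribution and each $X_o$ has distribution $p_o$, choose
one that minimizes
\begin{equation}\label{eq:obj}
\E\bigl[\dist(X^-,X)+K\phi(D(X))\bigr].
\end{equation}
The player draws $X$ from it, conditionally on $X^-$.

One candidate updates each object by an optimal coupling of $p^-_o$ and $p_o$. It has expected
distance $\dist(p^-,p)$, and it raises $\E[\phi]$ from its previous value by at most
$2\sqrt M\dist(p^-,p)$. Initially $\phi$ has its least value $B$. Summing over time, our expected
cost for moves is at most $1+2K\sqrt M$ times the fractional one.

It remains to show that $\|D(X)\|<B$ always. Suppose that an outcome $X$ of positive probability
has $\|D\|\ge B$, where $D=D(X)$. The mean of $D(\cdot)$ is zero, so there is another such outcome
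$X'$ for which $D'=D(X')$ satisfies $D\cdot D'\le0$. Then $\|D'-D\|\ge B$. Choose $\theta\in(0,1)$
so that $w=\theta(D'-D)$ has norm $B/6$. With $d_o=\delta_{X'_o}-\delta_{X_o}$, consider the linear
program
\[
\text{minimize }\sum_oz_o\quad\text{subject to}\quad\sum_oz_od_o=w,\quad0\le z_o\le l_o.
\]
The point $z_o=\theta l_o$ is feasible. It is the sum of a non-negative vector and a convex
combination of vertices of $\{z\ge0:\sum_oz_od_o=w\}$, so this combination is feasible too. Each
such vertex has at most $M$ non-zero entries. By Cramer's rule they are at most $M!\,\|w\|$, because
$d_o\in\{-1,0,1\}^M$. So the optimum is at most $M\cdot M!\,B/6$. Take an optimal vertex $z$ of the
program. At most $M$ of its entries lie strictly between their bounds. Hence $J=\{o:z_o=l_o\}$
satisfies
\[
\sum_{o\in J}l_o\le M\cdot M!\,\frac B6,\qquad
\Bigl\|\sum_{o\in J}l_od_o-w\Bigr\|\le M^{3/2}l_{\max}=\frac B{144}.
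\]
Swap the configurations of the objects of $J$ between $X$ and $X'$, on equal small amounts of
probability. The marginals are unchanged, and the two distances grow by at most $M\cdot M!\,B/3$
together. Let $m=\max\{\|D\|,\|D'\|\}\ge B$. From $D\cdot D'\le0$ and $\theta\ge B/(12m)$ we get
\[
\Bigl(\frac D{\phi(D)}-\frac{D'}{\phi(D')}\Bigr)\cdot w
\le-\theta\Bigl(\frac{\|D\|^2}{\phi(D)}+\frac{\|D'\|^2}{\phi(D')}\Bigr)
\le-\frac{\theta m}{\sqrt2}\le-\frac B{18}.
\]
The second-order terms of $\phi(D+w)+\phi(D'-w)$ add at most $\|w\|^2/B=B/36$. Replacing $w$ by the
true change of load adds at most $2B/144$. So the two values of $\phi$ drop by at least $B/72$
together. Since $KB/72>M\cdot M!\,B/3$, the swap lowers (\ref{eq:obj}), a contradiction.\qed
\end{proof}

\noindent Lemmas~\ref{lem:pieces}, \ref{lem:balance} and~\ref{lem:game} together give blow-up
$1+B+l_{\max}$, and so prove the next theorem. We make no claim about the running time here.

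\begin{theorem}\label{thm:nonuniform}
Online non-metric data placement with lengths in $[1,l_{\max}]$ and spread $\rho$ has a randomized
$\rho(2M)^{O(M)}\log k$-competitive algorithm with blow-up $146M^{3/2}l_{\max}$.
\end{theorem}

\section{The slot-heterogeneous paging problem}
In the problem of Chrobak et al.~\cite{CHL} there are $k\ge2$ slots, initially empty, and a known
family $\mathcal S$ of non-empty sets of slots. A request $(p,S)$ with $S\in\mathcal S$ requires a
copy of page $p$ in some slot of $S$. Putting a page into a slot costs $1$. Say that two slots are
in the same \emph{class} if they belong to the same members of $\mathcal S$. There are at most
$2^{|\mathcal S|}$ classes.

\begin{theorem}
Slot-heterogeneous paging with $M$ classes of slots has randomized ratio $(2M)^{O(M)}\log k$ and
deterministic ratio $(2M)^{O(M)}k$, even with infinitely many pages. In particular the ratios are
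$O(\log k)$ and $O(k)$ whenever $|\mathcal S|$ is bounded.
\end{theorem}
\begin{proof}
Regard each class as a cache, noting that a second copy of a page in one class is useless. This
gives data placement with unit lengths, $\rho=1$ and access costs in $\{0,\infty\}$. It remains to
bound the number of objects.

Run the least-recently-used rule on the requested pages, with an auxiliary cache of $2k$ positions.
An optimal solution is also a paging solution with $k$ slots, so this rule has at most
$2\,OPT+O(k)$ faults~\cite{ST}. Take the $2k$ positions as the objects, and pass each request on to
the position that holds its page. Giving each position the configuration of its page translates a
solution in either direction, where pages without a position are not stored. The translation adds
at most $M$ installations per fault. Now apply Theorems~\ref{thm:main} and~\ref{thm:det}.\qed
\end{proof}

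\section{Concluding Remarks}
For a constant number of clients, uniform lengths and bounded spread, online data placement has the
same competitive ratios as paging, up to constant factors, whatever the access costs are. Because
the families $\mathcal C_o$ and the functions $g$ are arbitrary, the theorems also cover several
variants listed in~\cite{ABPZ}. A bound on the number of replicas is a restriction of
$\mathcal C_o$. The cost of updating all replicas along a Steiner tree, or of reading from several
replicas for fault tolerance, is a choice of $g$. The page placement constraint of~\cite{ABPZ}
couples the accesses to different objects and is not covered.

Two questions remain open. Our ratios are exponential in $M$, while the randomized lower bound that
follows from~\cite{CHL} is only $\Omega(M)$. Is there a ratio polynomial in $M$ and $\log k$?
Second, for non-uniform lengths the offline problem needs only a blow-up of $\varepsilon l_{\max}$.
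We do not know whether a logarithmic competitive ratio is possible with so little extra space.

\end{document}
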